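# Kōmura's existence theorem for maximal monotone mappings fails in $\ell_p^5$ for $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a reflexive, smooth and strictly convex real Banach space with normalized duality mapping $J$, and let $A:E\to2^{E^*}$ be maximal monotone. Mann-type algorithms that move in the direction $-J^{-1}Ax_n$ discretize the inclusion $Jx'+Ax\ni0$. It has global solutions when $E$ is a Hilbert space, and when $E$ is finite dimensional and $A$ is a subdifferential. For $1<p<\infty$, $p\neq2$, we construct a multivalued maximal monotone mapping on the five-dimensional space $\ell_p^5$, with full domain and bounded range, such that no solution starts at the origin and no solution at all exists on $[0,\infty)$. The same holds in every non-Hilbert space $\ell_p^5(Z)$ with $Z$ reflexive, smooth and strictly convex, which yields a characterization of Hilbert spaces. In infinite-dimensional $L_p$ spaces, $p\ne2$, we obtain a densely defined unbounded maximal monotone mapping with no solution on any interval. In finite dimensions, by contrast, almost every interior point of the domain starts a local solution.

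*2020 Mathematics Subject Classification.* 47H05, 47J35, 34A60, 46C15.

*Key words and phrases.* maximal monotone mapping, duality map, doubly nonlinear equation, nonexistence.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. **All Banach spaces in this paper are assumed reflexive, smooth and strictly convex.** The normalized duality mapping, determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection of $E$ onto $E^*$. A mapping $A:E\to2^{E^*}$ is *monotone* if
$$\langle y_1-y_2,x_1-x_2\rangle\ge0\quad\text{whenever } y_1\in Ax_1,\ y_2\in Ax_2,$$
and *maximal monotone* if it has no proper monotone extension. A *trajectory* of $A$ on an interval of positive length is a locally absolutely continuous curve $x$ such that
$$Jx'(s)+Ax(s)\ni0\quad\text{for almost every }s. \tag{1.1}$$
The constant trajectories are the zeros of $A$. In Hilbert spaces, iterative methods for finding zeros, such as Bruck's [5], are modelled on (1.1), whose solvability is classical.

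**Theorem K** (Kōmura [12]; see also [4]). *If $E$ is a Hilbert space and $A$ is maximal monotone, then every point of $D(A)$ starts a unique trajectory on $[0,\infty)$.*

Monotonicity has a second extension to Banach spaces. A mapping $T:E\to2^E$ is *accretive* if $\|x_1-x_2\|\le\|x_1-x_2+\lambda(y_1-y_2)\|$ for all $\lambda>0$ and $y_i\in Tx_i$. For this class the existence theory survives.

**Theorem CL** (Crandall and Liggett [9]). *Suppose that $T+\omega I$ is accretive for some $\omega\ge0$ and some equivalent norm on $E$, and that $I+\lambda T$ is onto for all small $\lambda>0$. Then $x'+Tx\ni0$ has a locally Lipschitz solution on $[0,\infty)$ from every point of $D(T)$.*

To carry such methods over to mappings from $E$ to $E^*$, Camara, Sene and Djitte [6] recently proposed the scheme
$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n). \tag{1.2}$$
This is Euler's method for (1.1) with a vanishing regularization. They obtained the following result.

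**Theorem CSD** ([6, Theorem 3.2]). *Let $E$ be $q$-uniformly smooth and $p$-uniformly convex, and let $A:E\to E^*$ be bounded and maximal monotone with a zero. Assume that $J^{-1}A$ is accretive. Under suitable conditions on the size and decay of $\lambda_n$ and $\theta_n$, the sequence (1.2) converges strongly to a zero of $A$.*

**Remark 1.1.** For every maximal monotone $A$ and every $\lambda>0$, the mapping $I+\lambda J^{-1}A$ is onto [18]. The accretivity assumption therefore places (1.1) under Theorem CL.

The question behind (1.2) is whether monotonicity alone is enough for $J^{-1}A$ to generate trajectories. There are reasons to expect so, at least in finite dimensions. The implicit Euler steps are always solvable, their speeds do not increase (compare [13]), and the resulting polygons form a relatively compact family. Peano's theorem gives trajectories when $A$ is continuous. The theory of doubly nonlinear equations gives them for subdifferentials with compact sublevel sets, and for suitable continuous perturbations of these; see Colli and Visintin [8], Colli [7], and [2, 3, 14, 17].

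On the negative side, Ohta and Sturm [16] and Ohta [15] showed that convex gradient flows in normed spaces need not be contractive. The nonexistence theorems of Godunov [10] and of Hájek and Johanis [11] concern continuous vector fields and depend on infinite dimension. To our knowledge, existence for a general maximal monotone mapping had not been decided in $\ell_p^n$.

We show that it fails. Let $1<p<\infty$, $p\neq2$.

* On $\ell_p^5$ there is a maximal monotone mapping with full domain and bounded range for which no trajectory starts at $0$, and *every* trajectory ends in finite time. The same holds in every non-Hilbert space of the form $\ell_p^5(Z)$, $p=2$ included (Theorem 3.2).
* On $\ell_p$, and on infinite-dimensional $L_p$ and Sobolev spaces, there is a densely defined unbounded maximal monotone mapping without a single trajectory (Theorem 3.3).
* In finite dimensions, almost every interior point of $D(A)$ starts a local trajectory (Theorem 3.4).

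The obstruction is oscillation in time. A monotone mapping can contain an arbitrarily fast rotation, which stores energy in an arbitrarily small orbit. When $J^{-1}$ is nonlinear, this energy produces a drift that does not shrink with the orbit. We use the drift to test exactly whether a coordinate $w$ is positive. The mapping then pushes $w$ upwards if it is zero and never if it is positive, at a sequence of times decreasing to the initial time. No curve can obey both rules.

The survival of energy under a stiff constraint goes back to Rubin and Ungar [19] in mechanics. The infinite regress has the logical form of Yablo's paradox [21].

The mappings we construct are multivalued. We do not determine the least dimension in which existence fails, and we make no claim about the behaviour of (1.2) as $n\to\infty$. Section 4 contains applications.

## 2. Preliminaries

We write $q=p/(p-1)$ and $\tau_+=\max\{\tau,0\}$. The Euclidean norm is $|\cdot|$, and $N_C$ is the normal cone of a closed convex set $C$. The space $\ell_p^5(Z)$ is $Z^5$ with the norm $(\sum_i\|x_i\|^p)^{1/p}$.

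**Lemma 2.1** (see [4, 18, 22]). *Let $A:E\to2^{E^*}$ be maximal monotone.*

1. *If $f$ is convex and continuous on $E$, then $A+\partial f$ is maximal monotone.*
2. *If $A$ has bounded range, then $D(A)=E$.*
3. *If $\langle y,x\rangle\ge0$ whenever $y\in Ax$ and $\|x\|$ is large, then $A$ has a zero.*
4. *If $\dim E<\infty$, then $A$ has closed graph. On the interior of $D(A)$ it is locally bounded, and single-valued almost everywhere.*

*Moreover, if $T$ is a continuous monotone mapping on a nonempty closed convex set $C\subset\mathbb R^n$, then $T+N_C$ is maximal monotone.*

We use two standard facts about convex functions on $\mathbb R^n$. First, if $\Psi$ is convex and $v$ is a Lipschitz curve, then for almost every $s$ one has $(\Psi\circ v)'(s)=\langle\sigma,v'(s)\rangle$ for all $\sigma\in\partial\Psi(v(s))$. Second, each subgradient of a convergent series of convex functions with summable Lipschitz constants is a sum of subgradients of its terms.

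A *quotient map* is an operator $Q:E\to X$ whose adjoint is an isometric embedding.

**Lemma 2.2.** *Let $Q:E\to X$ be a bounded linear surjection and let $B$ be maximal monotone on $X$. Then $Q^*BQ$ is maximal monotone. If $Q$ is a quotient map, it sends trajectories of $Q^*BQ$ to trajectories of $B$.*

*Proof.* Monotonicity is clear. Let $(x,y)$ be monotonically related to the graph of $Q^*BQ$. This graph is invariant under translations by $\ker Q$, so $y$ vanishes on $\ker Q$. Hence $y=Q^*\xi$ for some $\xi$. The pair $(Qx,\xi)$ is monotonically related to the graph of $B$, so $\xi\in BQx$.

Now let $Q$ be a quotient map and $Jx'=Q^*\xi$. Then $\langle\xi,Qx'\rangle=\|\xi\|^2$ and $\|Qx'\|\le\|\xi\|$, so $JQx'=\xi$. This proves the second assertion. □

**Remark 2.1.** Every infinite-dimensional $L_p(\mu)$ has $\ell_p$ as a quotient. So does $W^{m,p}(\Omega)$ with the norm $(\sum_{|\alpha|\le m}\|D^\alpha x\|_p^p)^{1/p}$. Indeed, take disjointly supported unit vectors $x_i$ and put $Qx=(\langle Jx_i,x\rangle)_i$. Hölder's inequality gives $\|Q\|\le1$, and $(a_i)\mapsto\sum a_ix_i$ is an isometric right inverse.

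## 3. Main results

The construction takes place in $\mathbb R^5=\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R$. We denote positions and dual variables by
$$u=(t,v),\quad v=(z,r,w);\qquad y=(a,\xi),\quad\xi=(\eta,h,\omega).$$
Time is always $s$. The coordinate $t$ serves as a clock, $z$ rotates, $r$ records the drift, and $w$ is the coordinate being tested. Put $\mathbf e=(1,0,0,0)$. Components of a vector field $V$ are written $V_v$, $V_z$, $V_r$.

The first lemma extracts what we need from the geometry of the space.

**Lemma 3.1.** *Let $1<p<\infty$ and suppose that $E=\ell_p^5(Z)$ is not a Hilbert space. There is a bounded linear surjection $L:E\to\mathbb R^5$ such that $H(y)=\frac1q\|L^*y\|^q$ is strictly convex and of class $C^1$, and $H$ and $V=\nabla H$ have the following properties.*

* **(V1)** $V(a,0,0,0)=a^{q-1}\mathbf e$ *for* $a>0$.
* **(V2)** $H(a,\eta,h,\omega)=H(a,\eta,h,0)+\frac1q|\omega|^q$.
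* **(V3)** *There are $\kappa,\varepsilon_0>0$ such that $V_r(a,\eta,h,\omega)\ge\kappa|\eta|^2$ whenever $|a-1|\le\varepsilon_0$, $|\eta|\le\varepsilon_0$ and $h\ge0$.*

*Proof.* Let $G:Z^*\to Z$ be the Gâteaux derivative of $\frac1q\|\cdot\|^q$. It is odd and positively homogeneous of degree $q-1$. It is not linear: otherwise $q=2$ and $\|y\|^2=\langle y,Gy\rangle$ would be a quadratic form, so $E$ would be a Hilbert space.

Hence there are $e_0,e_1,e_2\in Z^*$ and a compact interval $I$ on which the continuous function
$$g(\tau)=\langle e_2,G(e_0+\tau e_1)\rangle$$
is not affine. We may assume that $e_0+\tau e_1\ne0$ on $I$. Indeed, for $q\neq2$ we can take a segment of a ray, and for $q=2$ the mapping $G$ is linear on lines through the origin.

Let $l$ be the affine function that agrees with $g$ at the ends of $I$. After changing the sign of $e_2$ if necessary, $g-l$ is negative somewhere. For small $\kappa_0>0$, the function $g(\tau)-l(\tau)-\kappa_0\tau^2$ then attains its minimum at an interior point of $I$. Move $e_0$ to the corresponding point of the segment, and multiply $e_0$ and $e_1$ by a common positive factor so that $\|e_0\|^q=1/4$. We obtain constants $g_1\in\mathbb R$ and $\kappa_1>0$ with
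$$g(\tau)\ge g(0)+g_1\tau+\kappa_1\tau^2\quad\text{for small }|\tau|. \tag{3.1}$$

Let $\eta\mapsto(\hat\eta_1,\hat\eta_2,\hat\eta_3)$ be a linear isometry of $\mathbb R^2$ onto the plane $\hat\eta_1+\hat\eta_2+\hat\eta_3=0$. Define $L^*y\in\ell_q^5(Z^*)$ by
$$(L^*y)_i=ae_0+\hat\eta_ie_1+he_2\ \ (i=1,2,3),\qquad(L^*y)_4=ae_0-3he_2,\qquad(L^*y)_5=\omega e_0/\|e_0\|.$$
The first four components add up to $4ae_0$, and it follows that $L^*$ is injective. Thus $L$ is onto, and $H$ is strictly convex and differentiable, hence $C^1$. Properties (V1) and (V2) follow by inspection.

For $a$ near $1$ and $\eta$ small, (3.1) and $\sum_i\hat\eta_i=0$ give
$$V_r(a,\eta,0,\omega)=a^{q-1}\sum_{i=1}^3\big(g(\hat\eta_i/a)-g(0)\big)\ge\kappa_1a^{q-3}|\eta|^2.$$
By convexity, $V_r$ is nondecreasing in $h$. This proves (V3). □

The next lemma inserts fast rotations into the subdifferential of $\rho|z|$. Let $S$ be the rotation of $\mathbb R^2$ through a right angle. The exchange of variables in the proof is Spingarn's partial inversion [20].

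**Lemma 3.2.** *Let $0<\rho\le1/2$ and $K=\{\zeta\in\mathbb R^2:|\zeta|\le\rho\}$. Let $\alpha,\beta:\mathbb R\to\mathbb R$ be bounded, nondecreasing and Lipschitz. Let $\chi_j(t,w)$ be countably many $C^2$ functions with values in $[0,1]$ and pairwise disjoint compact supports. Suppose there are $k_j>0$ such that $\alpha'(t)\ge k_j$ wherever $\partial_t\chi_j\ne0$, and $\beta'(w)\ge k_j$ wherever $\partial_w\chi_j\neq0$. Then there are $\epsilon_j>0$ such that, with*
$$M(t,w)=\sum_j\epsilon_j\big(\chi_jS+\chi_j(1-\chi_j)I\big),$$
*the mapping*
$$B_0u=\big\{(\alpha(t),\zeta,0,\beta(w)):\ \zeta\in K,\ \ z-M(t,w)\zeta\in N_K(\zeta)\big\}$$
*is maximal monotone with domain $\mathbb R^5$. Moreover:*

1. *Where $M=0$, the condition on $\zeta$ reads $\zeta\in\rho\,\partial|z|$.*
2. *Where $\chi_j=1$, one has $\zeta=(\epsilon_jS)^{-1}z$ as soon as either side has norm less than $\rho$.*

*Proof.* Both $\chi_j$ and $1-\chi_j$ are nonnegative with bounded second derivatives. Taylor's formula therefore gives constants $C_j>0$ with $|\nabla\chi_j|^2\le C_j\chi_j(1-\chi_j)$. Choose $\epsilon_j\le4k_j/C_j$ so small that the series for $M$ converges in $C^1$.

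We claim that $T(t,\zeta,w)=(\alpha(t),M(t,w)\zeta,\beta(w))$ is monotone on $C=\mathbb R\times K\times\mathbb R$. Differentiate $T$ along a segment in $C$ with direction $(\hat t,\hat\zeta,\hat w)$, and pair the result with that direction. Outside the supports of the $\chi_j$ we get, almost everywhere on the segment,
$$D:=\alpha'\hat t^2+\beta'\hat w^2\ge0.$$
On the support of $\chi=\chi_j$ we get
$$D+\epsilon_j\chi(1-\chi)|\hat\zeta|^2+\epsilon_j\hat\chi\,\langle S\zeta+(1-2\chi)\zeta,\hat\zeta\rangle,\qquad\hat\chi=\hat t\,\partial_t\chi+\hat w\,\partial_w\chi.$$
Here $|S\zeta+(1-2\chi)\zeta|\le1$ and $\hat\chi^2\le|\nabla\chi|^2D/k_j\le(C_j/k_j)\chi(1-\chi)D$. So the last term has absolute value at most
$$\epsilon_j\chi(1-\chi)|\hat\zeta|^2+\frac{\epsilon_jC_j}{4k_j}D.$$
The whole expression is thus nonnegative, which proves the claim.

By Lemma 2.1, $T+N_C$ is maximal monotone. Exchanging $\zeta$ with its dual variable $z$ preserves the duality pairing, and hence preserves maximal monotonicity. After adding the variable $r$ by Lemma 2.2, we obtain $B_0$. Its range is bounded, so its domain is $\mathbb R^5$.

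Assertion 1 is immediate, and so is assertion 2 when $|\zeta|<\rho$. Suppose that $z=\epsilon_jS\zeta_1$ with $|\zeta_1|<\rho$. Then $\epsilon_jS(\zeta_1-\zeta)$ belongs to $N_K(\zeta)$ and is orthogonal to $\zeta_1-\zeta$. A nonzero element of $N_K(\zeta)$ has negative product with $\zeta_1-\zeta$, since $\zeta_1$ is interior to $K$. Hence $\zeta=\zeta_1$. □

We now prove the central result. Solutions are understood to be absolutely continuous and to satisfy the inclusion almost everywhere.

**Theorem 3.1.** *Let $H$ be a strictly convex $C^1$ function on $\mathbb R^5$ satisfying (V1)–(V3). There are $\gamma>0$ and a maximal monotone mapping $B$ with domain $\mathbb R^5$ and range in the closed ball of radius $1/2$ about $-\mathbf e$, with the following properties.*

* **(a)** *No solution of $u'\in V(-Bu)$ starts at a point $b\mathbf e$ with $b\in\mathbb Z$.*
* **(b)** *Let $\Lambda\ge0$ and $B_\Lambda=B+\Lambda\,\partial(|v|-1)_+$. Every solution of $u'\in V(-B_\Lambda u)$ on $[0,T]$ satisfies $T\le2+|v(0)|/\gamma$.*

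*Proof.* The proof has seven steps.

**Step 1: Choice of constants.** Decrease $\varepsilon_0$ so that $\varepsilon_0\le1/2$ and $|V(y)-\mathbf e|\le1/20$ for $|y-\mathbf e|\le\varepsilon_0$. Strict monotonicity of $V$ and (V1) give
$$\langle\xi,V_v(a,\xi)\rangle>0\qquad(a>0,\ \xi\ne0). \tag{3.2}$$
For $0<\tau\le\varepsilon_0$, let $\nu(\tau)>0$ be the minimum of this quantity over $|a-1|\le\varepsilon_0$ and $\tau\le|\xi|\le\varepsilon_0$. The function $\nu$ is nondecreasing.

Choose $10^{-3}\ge\delta_3>\delta_4>\cdots\to0$ with $2\delta_j\le\nu(2^{-j-2}\varepsilon_0)^2$. Put
$$\delta=\delta_3,\qquad\phi(\tau)=\varepsilon_0\sum_{j\ge3}2^{-j}(\tau-\delta_j)_+,\qquad\mu_0=\phi(\delta)/\delta.$$
The function $\phi$ is convex, nondecreasing, $\varepsilon_0/4$-Lipschitz and positive on $(0,\infty)$. Also $\phi(\tau)=o(\tau)$ as $\tau\downarrow0$. For $2\delta_{j+1}\le\tau\le2\delta_j$ we have $\phi(\tau)/\tau\ge2^{-j-2}\varepsilon_0$. Therefore
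$$\nu(\phi(\tau)/\tau)\ge\sqrt\tau\qquad(0<\tau\le\delta). \tag{3.3}$$

By (3.2) and compactness, there are $0<\rho\le\varepsilon_0/4$ and $\gamma>0$ such that
$$\big\langle\mathbf n,V_v\big((1,-\mu_0\mathbf n)+\tilde y\big)\big\rangle\le-\gamma\qquad(\mathbf n\in\mathbb R^4,\ |\mathbf n|=1,\ |\tilde y|\le2\rho). \tag{3.4}$$
For the same reason there is $c>0$, with $10c\le\rho$ and $c<\phi(\delta)$, such that
$$\big\langle\mathbf n,V_z\big((1,-\rho\mathbf n,0,0)+\tilde y\big)\big\rangle<0\qquad(\mathbf n\in\mathbb R^2,\ |\mathbf n|=1,\ |\tilde y|\le10c). \tag{3.5}$$

For $b\in\mathbb Z$ and $n\ge2$, put $t_n=10^{-n}$, $c_b=2^{-|b|}c$ and $c_{bn}=2^{-n}c_b$. Thus $\sum c_b=3c$ and $\sum c_{bn}=3c/2$.

The function $W(a,\eta)=H(a,\eta,0,0)-H(a,0,0,0)$ is positive for $a>0$ and $\eta\ne0$, by (V1) and strict convexity. So we may choose $0<\sigma_{bn}<c_{bn}/2$ with
$$\max_{|a-1|\le\varepsilon_0,\ |\eta|\le\sigma_{bn}}W(a,\eta)<\min_{|a-1|\le\varepsilon_0,\ |\eta|=c_{bn}/2}W(a,\eta). \tag{3.6}$$
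Finally, define the thresholds
$$r_{bn}=\tfrac12t_{n+1}\min\{1,\ \kappa\sigma_{bn}^2,\ \kappa\sigma_{b,n+1}^2\}. \tag{3.7}$$

**Step 2: Definition of $B$.** Fix $C^2$ functions $\varphi$ and $\psi$ with values in $[0,1]$. We require $\varphi$ to have compact support in $(1,7)$ and to equal $1$ on $[2,6]$. We require $\psi$ to have compact support in $(-1,1)$ and to equal $1$ on $[-\frac34,\frac34]$. For $b\in\mathbb Z$ and $n,m\ge2$ with $n\equiv m\pmod2$, set
$$\chi_{bnm}(t,w)=\varphi\big((t-b)/t_n\big)\,\psi(m+\ln w)\quad(w>0),\qquad\chi_{bnm}(t,w)=0\quad(w\le0).$$
The parity condition makes the supports pairwise disjoint.

Let $\beta(w)=c\min\{w_+,1\}^p$. Let $\alpha$ be the Lipschitz function with $\alpha(-\infty)=0$ whose derivative equals $c_b$ on
$$(b,b+\tfrac1{10})\setminus\bigcup_n[b+2t_n,b+6t_n]\qquad(b\in\mathbb Z)$$
and vanishes almost everywhere else. Lemma 3.2 applies and provides $B_0$.

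Next put
$$k(t)=\sum_bc_b\,|t-b-\tfrac1{10}|,\qquad\ell(t)=\sum_bc_b\big(\tfrac1{10}-|t-b-\tfrac1{10}|\big)_+.$$
Both $k$ and $k+\ell=\sum_bc_b\max\{|t-b-\frac1{10}|,\frac1{10}\}$ are convex and $3c$-Lipschitz. Also $0\le\ell<\phi(\delta)$. Define three convex Lipschitz functions:
$$\begin{aligned}
f_0(u)&=\max\{k(t)+\phi(|v|),\ k(t)+\ell(t)\},\\
f_1(u)&=\sum_{b,n}c_{bn}\,(t+z_1-b-4t_n)_+,\\
f_2(u)&=\sum_{b,\ n\text{ even}}c_{bn}\max\{|t-b-8t_n|,\ r_{bn}-r-w\}.
\end{aligned}$$
The function $f_0$ attracts solutions to the $t$-axis, $f_1$ starts the rotations, and $f_2$ pushes $w$. The mapping
$$B=-\mathbf e+B_0+\partial(f_0+f_1+f_2)$$
is maximal monotone by Lemma 2.1.

Every $y\in-Bu$ has the form
$$y=\mathbf e-(0,\xi_0)-(0,\zeta,0,0)+\tilde y,\qquad|\xi_0|\le\varepsilon_0/4,\quad|\zeta|\le\rho,\quad|\tilde y|\le10c. \tag{3.8}$$
Here $\xi_0$ is the $v$-component of a subgradient of $f_0$, and $\zeta$ comes from $B_0$. The vector $\tilde y$ collects the $t$-component of that subgradient and the contributions of $\alpha$, $\beta$, $f_1$ and $f_2$. In particular $|y-\mathbf e|\le\varepsilon_0$. So every solution of $u'\in V(-Bu)$ satisfies
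$$0.95\le t'\le1.05,\qquad|v'|\le t'/10. \tag{3.9}$$
Along a solution we write $y(s)=(a,\eta,h,\omega)\in-Bu(s)$ for the point with $u'(s)=V(y(s))$.

**Step 3: The equations near $b\mathbf e$.** Suppose, contrary to (a), that a solution starts at $b\mathbf e$. In Steps 3–6 we write $t$ for $t-b$. By (3.9), $|v|\le t/10$.

Since $\phi(\tau)=o(\tau)$, we may shorten the time interval so that $t<1/10$ and $\phi(|v|)<c_bt=\ell$ for $s>0$. Near the curve, for $s>0$, the function $f_0$ then equals $k+\ell$, which is one fixed affine function of $t$. Consequently
$$\eta=-\zeta-(F,0),\qquad h\ge0,\qquad\omega=h-\beta(w),$$
where $F\in[0,3c/2]$ comes from $f_1$ and $h$ comes from $f_2$. Since $\beta(w)^{q-1}\le w_+$, properties (V2) and (V3) give
$$r'\ge\kappa|\eta|^2,\qquad w'=|\omega|^{q-2}\omega\ge-w_+. \tag{3.10}$$
Thus $r$ and $w$ are nonnegative, and both $r$ and $e^sw$ are nondecreasing.

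It follows that a term of $f_2$ can contribute to $h$ only if it has index $(b,n)$, with $n$ even, and
$$|t-8t_n|\le r_{bn}-r-w. \tag{3.11}$$
It also follows that either $w\equiv0$ on an initial interval, or $w(s)>0$ for all $s>0$.

**Step 4: $w$ cannot vanish on an initial interval.** Suppose that it does, and work on that interval. Then $\omega=0$ and $\beta(w)=0$, so $h=0$ almost everywhere.

Also $M=0$ along the curve. Hence $\zeta=\rho z/|z|$ wherever $z\ne0$, and (3.5) and (3.8) give $|z|'<0$ there. Therefore $z\equiv0$, and so $V_z(a,\eta,0,0)=0$. By (3.2), $\eta=0$ almost everywhere. By (V1), $r\equiv0$.

Now take a large even $n$. While $|t-8t_n|<r_{bn}$, the second entry in the corresponding term of $f_2$ is strictly larger than the first. So $h\ge c_{bn}$ on an interval of positive length. This is a contradiction.

**Step 5: If $w>0$, then $r$ passes its thresholds.** We now know that $w(s)>0$ for all $s>0$. We claim that, for every large even $n$,
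$$r\ge r_{bn}\quad\text{when }t=7t_n. \tag{3.12}$$

While $t_{n+1}\le t\le7t_n$, condition (3.11) fails for every even index. Hence $h=0$, and near this part of the curve $f_2$ is one fixed affine function of $t$. In particular $|w'|\le w$, so $\ln w$ varies by less than $1/4$ during this period. Since $w$ is small, there is an integer $m\ge2$ with $|m+\ln w|\le3/4$ throughout the period.

Choose $j\in\{n,n+1\}$ with the same parity as $m$, and consider the time interval on which $2t_j\le t\le6t_j$. On it $\alpha$ is constant and $\chi_{bjm}=1$. Thus $M=\epsilon S$ for a fixed $\epsilon>0$.

By (3.9), $t+z_1$ is strictly increasing. During this interval it crosses exactly one break point of $f_1$, namely $4t_j$. It does so at a time $s_*$ at which $3t_j\le t\le5t_j$. The time $s_*$ divides the interval into two closed intervals $\Delta_-$ and $\Delta_+$, each of length at least $t_j/2$. Almost everywhere on $\Delta_\pm$, the quantities $a$ and $F$ take constant values $a_\pm$ and $F_\pm$, and $F_+-F_-=c_{bj}$.

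Consider the Lipschitz functions
$$\eta_\pm(s)=-(\epsilon S)^{-1}z(s)-(F_\pm,0),\qquad s\in\Delta_\pm.$$
They satisfy
$$|\eta_+(s_*)-\eta_-(s_*)|=c_{bj}. \tag{3.13}$$
Since $F_\pm+c_{bj}<\rho$, Lemma 3.2(2) shows that $\eta=\eta_\pm$ at almost every time of $\Delta_\pm$ at which either of them has norm at most $c_{bj}/2$. At such times (V2) gives $z'=\nabla_\eta W(a_\pm,\eta_\pm)$. Because $S^{-1}$ is skew,
$$\frac d{ds}W(a_\pm,\eta_\pm)=-\big\langle z',(\epsilon S)^{-1}z'\big\rangle=0.$$
So $W(a_\pm,\eta_\pm)$ is constant on every subinterval on which $|\eta_\pm|\le c_{bj}/2$.

Suppose that $|\eta|\le\sigma_{bj}$ on a subset of $\Delta_-$ of positive measure. Then $|\eta_-|\le\sigma_{bj}$ at some time. By (3.6), $|\eta_-|$ cannot reach $c_{bj}/2$ either before or after that time. In particular $|\eta_-(s_*)|<c_{bj}/2$. The same reasoning applies to $\Delta_+$, and by (3.13) it cannot apply to both.

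Hence $|\eta|>\sigma_{bj}$ almost everywhere on one of the two intervals. By (3.10) and (3.7), $r$ increases on it by at least $\kappa\sigma_{bj}^2t_j/2\ge r_{bn}$. This proves (3.12), however small $w$ and $\epsilon$ are.

**Step 6: Proof of (a).** Condition (3.11) requires $t>7t_n$ and, since $w>0$, also $r<r_{bn}$. By (3.12) and the monotonicity of $r$, it never holds for large even $n$. Hence $h=0$ on an initial interval, and $w'\le0$ there. This contradicts $w(0)=0$ and $w(s)>0$. Assertion (a) is proved.

**Step 7: Proof of (b).** Let $u$ solve $u'\in V(-B_\Lambda u)$ on $[0,T]$. Where $|v|\ge\delta$ we have $\phi(|v|)>\ell(t)$. There, by (3.8),
$$y=(1,-\mu\mathbf n)+\tilde y,\qquad\mathbf n=v/|v|,\quad\mu\ge\mu_0,\quad|\tilde y|\le2\rho.$$
The additional term in $B_\Lambda$ only increases $\mu$. Since $V$ is monotone, $\langle\mathbf n,V_v(y)\rangle$ is nonincreasing in $\mu$. So (3.4) gives $|v|'\le-\gamma$ almost everywhere on $\{|v|\ge\delta\}$.

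Put $s_1=|v(0)|/\gamma$ and suppose that $T>s_1+2$. From time $s_1$ on we have $|v|\le\delta$, so $u$ solves $u'\in V(-Bu)$. Let $b$ be the least integer with $b-\frac12\ge t(s_1)$. By (3.9), $t$ reaches $b$ strictly before time $T$.

Consider the open set
$$\Omega=\{u:\ b-\tfrac12<t<b,\ \ 2|v|<b-t\}.$$
On $\Omega$ we have $M=0$, $\ell=0$ and $|v|<1/4$. No break point of $f_1$ is met there, because $b-\frac34<t+z_1<b$. In every term of $f_2$ the first entry is strictly larger than the second:

* for an index $b'\ge b$, it exceeds $2|v|+8t_n$;
* for an index $b'<b$, it exceeds $0.4$, while the second entry is less than $0.36$.

Consequently, on $\Omega$,
$$\xi\in-\partial\Psi(v),\qquad\Psi(v)=\phi(|v|)+\rho|z|+Fz_1+\int_0^w\beta,$$
with a constant $F\in[0,3c/2]$. The function $\Psi$ is convex, and $\phi(|v|)\le\Psi(v)\le|v|$. For $v\neq0$, convexity gives $|\xi|\ge\Psi(v)/|v|\ge\phi(|v|)/|v|$. By the chain rule and (3.3), while $u\in\Omega$,
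$$\Psi(v)'=-\langle\xi,V_v(a,\xi)\rangle\le-\sqrt{|v|}\le-\sqrt{\Psi(v)}. \tag{3.14}$$

The curve lies in $\Omega$ while $b-\frac12<t\le b-\frac14$, and this period lasts longer than $2\sqrt\delta$. By (3.14), $v=0$ at its end. Since $\Omega$ is open and contains $\{v=0,\ b-\frac12<t<b\}$, inequality (3.14) keeps $v=0$ until $t=b$. Thus $u$ passes through $b\mathbf e$ before time $T$, contrary to (a). □

**Theorem 3.2.** *Let $1<p<\infty$, and let $E$ be a non-Hilbert space of the form $\ell_p^5(Z)$, or any space having such a space as a quotient. There are a maximal monotone mapping $A:E\to2^{E^*}$, with $D(A)=E$ and bounded finite-dimensional range, and a constant $C$, such that:*

1. *no trajectory of $A$ starts at $0$;*
2. *every trajectory of $A$ on $[0,T]$ satisfies $T\le C(1+\|x(0)\|)$.*

*In particular, $A$ has no trajectory on $[0,\infty)$. This applies to $E=\ell_p^n$ for all $n\ge5$ and $p\ne2$.*

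*Proof.* By Lemma 2.2 we may assume that $E=\ell_p^5(Z)$. Take $L$ from Lemma 3.1 and $B$ from Theorem 3.1, and put $A=L^*BL$. This mapping is maximal monotone by Lemma 2.2.

Let $x$ be a trajectory and $u=Lx$. Then $Jx'=L^*y$ with $y\in-Bu$. Since $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $E^*$,
$$u'=LJ^{-1}L^*y=\|L^*y\|^{2-q}\,V(y).$$
As $|y-\mathbf e|\le1/2$, the scalar factor lies between two positive constants. A bi-Lipschitz change of time therefore turns $u$ into a solution of $u'\in V(-Bu)$. Both assertions follow from Theorem 3.1 with $\Lambda=0$. □

In infinite dimensions we can remove the short trajectories as well.

**Theorem 3.3.** *Let $1<p<\infty$, $p\ne2$, and let $E$ have $\ell_p$ as a quotient. There is a maximal monotone mapping $A:E\to2^{E^*}$, with dense domain, that has no trajectory on any interval.*

*Proof.* Surjections are open maps, so by Lemma 2.2 it suffices to treat $E=\ell_p$. We view it as the $\ell_p$-sum of countably many copies of $\ell_p^5$. Let $J_p$ act on coordinates by $\tau\mapsto|\tau|^{p-2}\tau$, with inverse $J_q$. Take $L$ and $B$ for $Z=\mathbb R$. Then $L$ is invertible and $V=LJ_qL^*$.

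On the $k$-th copy define
$$A_kx=2^{-k(p-1)}L^*B_{\Lambda_k}(4^kLx).$$
Choose $\Lambda_k$ so large that all elements of $A_kx$ have norm at least $1$ whenever the $v$-component of $4^kLx$ has norm greater than $1$. Let
$$Ax=\{y\in\ell_q:\ y_k\in A_kx_k\text{ for all }k\}.$$
This mapping is monotone. Any choice of $y_k^0\in A_k0$ gives $y^0\in\ell_q$, so $D(A)$ contains all finitely supported sequences and is dense.

To prove maximality, let $g\in\ell_q$. By Lemma 2.1 there are $x_k$ and $y_k\in A_kx_k$ with $J_px_k+y_k=g_k$. Monotonicity gives $\|x_k\|^{p-1}\le\|g_k-y_k^0\|$, so $x\in\ell_p$ and $y\in\ell_q$. Now let $(\bar x,\bar y)$ be monotonically related to the graph of $A$, and take $g=J_p\bar x+\bar y$. Then $\langle J_px-J_p\bar x,x-\bar x\rangle\le0$. Hence $\bar x=x$ and $\bar y=y\in A\bar x$.

Suppose that $x$ is a trajectory, and put $y=Jx'$. After restricting and translating the time interval, we may assume that it is $[0,T]$ and that $x(0)\in D(A)$. We have $x'=\|y\|^{2-q}J_qy$. The function $\|y\|=\|x'\|$ is integrable, and its first block keeps it away from zero. Since $2-q<1$, the function $\|y\|^{2-q}$ is positive and integrable. We can therefore use its primitive as a new time variable, ranging over some interval $[0,T_1]$ with $T_1>0$.

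In this time variable, $u_k=4^kLx_k$ satisfies $u_k'\in2^kV(-B_{\Lambda_k}u_k)$. Since $x(0)\in D(A)$, the choice of $\Lambda_k$ forces $|v_k(0)|\le1$ for all large $k$. Theorem 3.1(b) now gives $2^kT_1\le2+1/\gamma$ for all large $k$, which is impossible. □

The mapping of Theorem 3.3 is unbounded: for large $k$, its values at points of norm $O(4^{-k})$ have norm at least $1$, and enlarging the $\Lambda_k$ makes these values as large as we wish. Our last theorem shows that nothing similar can happen on an open subset of the domain in finite dimensions. Its proof uses measures on paths, as in Ambrosio [1].

**Theorem 3.4.** *Let $\dim E=N<\infty$ and let $A$ be maximal monotone. Let $U\subset D(A)$ be an open ball of radius $R$ on which the values of $A$ have norm at most $M_0$, and let $M_0T<R$. Then the points of $U$ that start a trajectory on $[0,T]$ include a Borel set of Lebesgue measure at least*
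$$(1-M_0T/R)^N\,|U|.$$
*Consequently, almost every interior point of $D(A)$ starts a trajectory.*

*Proof.* Identify $E$ with $\mathbb R^N$. By Lemma 2.1, $A$ is single-valued on $U$ outside a Borel null set $\mathcal N$, and it is continuous at each point of $U\setminus\mathcal N$. Let $A_k$ be mollifications of $A$, and let $H_k$ be mollifications of $\frac12\|\cdot\|_{E^*}^2$. Then $\nabla H_k\to J^{-1}$ locally uniformly.

The smooth vector fields $X_k=\nabla H_k\circ A_k$ satisfy
$$\operatorname{div}X_k=\operatorname{tr}(D^2H_k\cdot DA_k)\ge0,$$
because $D^2H_k$ and the symmetric part of $DA_k$ are positive semidefinite. Their flows therefore do not decrease volume.

Let $U'$ be a closed ball concentric with $U$, of radius $R'<R-M_0T$. For large $k$, the integral curves of $X_k$ from $U'$ stay in a fixed compact subset of $U$ up to time $T$. Let $\mu_k$ be the image of Lebesgue measure on $U'$ under the map sending a point to its integral curve. These measures are carried by one compact subset of $C([0,T];E)$, so a subsequence converges weakly to a measure $\mu$ of mass $|U'|$. The volume inequality passes to the limit, first for open sets and then for all Borel sets $O$:
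$$\mu\{x:\ x(s)\in O\}\le|O|\qquad(0\le s\le T). \tag{3.15}$$

By (3.15) and Fubini's theorem, $\mu$-almost every curve $x$ avoids $\mathcal N$ for almost every $s$. Every curve in the support of $\mu$ is a uniform limit of integral curves $x_k$ of $X_k$. At each time with $x(s)\notin\mathcal N$, we have $X_k(x_k(s))\to J^{-1}Ax(s)$. By dominated convergence, $\mu$-almost every curve satisfies $x'=J^{-1}Ax$ almost everywhere. Its reversal $s\mapsto x(T-s)$ is a trajectory of $A$.

Choose a $\sigma$-compact set of such curves with full $\mu$-measure. Their endpoints $x(T)$ form a $\sigma$-compact subset of $U$, which has measure at least $|U'|$ by (3.15). Letting $R'\uparrow R-M_0T$ proves the estimate. The last assertion follows by letting $T\downarrow0$ and using local boundedness. □

**Remark 3.1.** In $\ell_p^5$, the linear growth in Theorem 3.2(2) cannot be improved. By Theorem 3.4, if the range of $A$ is bounded by $M_0$, then every ball of radius $R$ contains initial points of trajectories of any prescribed duration less than $R/M_0$.

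## 4. Applications to classical Banach spaces and to the Mann-type scheme

We first obtain a converse of Theorem K.

**Corollary 4.1.** *For a reflexive, smooth and strictly convex real Banach space $Z$, the following are equivalent.*

1. *$Z$ is a Hilbert space.*
2. *For every maximal monotone mapping $A$ on $\ell_2^5(Z)$, each point of $D(A)$ starts a trajectory.*
3. *Every maximal monotone mapping on $\ell_2^5(Z)$ with bounded range has at least one trajectory on $[0,\infty)$.*

*Proof.* Theorem K shows that 1 implies 2 and 3. Theorem 3.2 with $p=2$ gives both converses. □

For example, $Z$ may be a non-Euclidean plane whose unit circle is smooth, positively curved and arbitrarily close to a round circle. Then both $J$ and $J^{-1}$ are Lipschitz on $\ell_2^5(Z)$. So the failure is not caused by the degeneracy of the duality mapping of $\ell_p$.

Approximation theorems usually assume that $A$ is bounded and has a zero. These assumptions do not restore existence.

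**Corollary 4.2.** *Let $1<p<\infty$, $p\ne2$. Let $E$ be an $L_p$ space of dimension at least five, or a Sobolev space normed as in Remark 2.1, and let $R_0>0$. There is a multivalued maximal monotone mapping $\tilde A$ on $E$ such that:*

1. *$D(\tilde A)=E$, the range of $\tilde A$ is bounded, and $\tilde A^{-1}(0)\ne\emptyset$;*
2. *no trajectory of $\tilde A$ starts at $0$, and none that starts in the ball $\|x\|\le R_0$ exists on $[0,\infty)$;*
3. *$J^{-1}\tilde A+\omega I$ is not accretive for any $\omega\ge0$ and any equivalent norm on $E$.*

*Proof.* The space $E$ has $\ell_p^5$ as a quotient. Take $A$ and $C$ from Theorem 3.2, and let $M_0$ bound the range of $A$. Choose $R>R_0+M_0\big(C(1+R_0)+1\big)$ and put
$$\tilde A=A+M_0\,\partial(\|\cdot\|-R)_+.$$
Then $\langle y,x\rangle\ge0$ whenever $y\in\tilde Ax$ and $\|x\|>R$. Assertion 1 follows from Lemma 2.1.

In the open ball of radius $R$, trajectories of $\tilde A$ are trajectories of $A$ and have speed at most $M_0$. One that starts in $\|x\|\le R_0$ cannot leave that ball by time $C(1+R_0)+1$. Assertion 2 therefore follows from Theorem 3.2. Assertion 3 follows from assertion 2, Remark 1.1 and Theorem CL. □

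**Remark 4.1.** Take $E=\ell_p^5$ and $A$ as in Theorem 3.2. Run (1.2) from $x_1=0$, using any element of $Ax_n$ at each step, with $\lambda_n,\theta_n\in(0,1)$ and $\sum\lambda_n=\infty$. Place $x_{n+1}$ at time $\lambda_1+\dots+\lambda_n$ and interpolate linearly.

These polygons are equi-Lipschitz on bounded intervals. So, as $\sup_n\lambda_n\to0$ and $\sup_n\theta_n\to0$, they have locally uniformly convergent subsequences. Yet no limit solves (1.1) on any interval $[0,T]$. The implicit Euler polygons behave in the same way. Without a hypothesis such as the accretivity in Theorem CSD, the inclusion that these schemes discretize may have no solution, even in dimension five.
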